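\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathtt{I}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newtheorem{prob}{Problem}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lemm}{Lemma}[section]

\begin{document}

\title{Recovery of Convolutionally Low-Rank Series via an Uncertainty Principle: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Liu~\cite{liu} introduced Learning-Based Convolution Nuclear Norm Minimization (LbCNNM), a convex program for time series forecasting. The main theorem of that paper says that LbCNNM restores a limited number of arbitrarily located missing entries, if an orthonormal transform of the series has a low-rank convolution matrix. The argument given there builds a dual certificate and controls three coherence parameters. This paper gives a short, self-contained proof with no certificate. An error supported on few entries has a convolution matrix whose singular values are spread out, whereas an error that does not raise the objective has one whose singular values are concentrated. Comparing these two elementary facts shows that the error is zero. The proof also removes both coherence parameters of the series, and it raises the constant in the sampling condition from $0.25$ to the optimal $0.5$. In the noisy case, it improves the error bound from $\mathcal{O}(\sqrt{k}\,\epsilon)$ to $4\epsilon$, where $k$ is the kernel size and $\epsilon$ the noise level.
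\end{abstract}
\begin{IEEEkeywords}
compressed sensing, time series forecasting, convolution nuclear norm, uncertainty principle, null space property.
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{F}{orecasting} the next $h$ values of a time series amounts to filling in the last $h$ entries of a vector. Liu and Zhang~\cite{cnnm} and Liu~\cite{liu} studied the more general task in which the missing entries may lie anywhere.

\begin{prob}[Vector Completion with Arbitrary Sampling~\cite{liu}]\label{pb}
The entries of an unknown $\mathbf{y}\in\R^m$ are revealed on an arbitrary set $\Omega\subseteq\{1,\cdots,m\}$. Determine the other $h=m-\mathrm{card}(\Omega)$ entries.
\end{prob}

The method of~\cite{liu}, Learning-Based Convolution Nuclear Norm Minimization (LbCNNM), fixes a matrix $A\in\R^{q\times m}$ with $A^TA=\Id_m$ and a kernel size $1\le k\le q$, and solves
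\begin{align}\label{eq:exact}
\min_{\mathbf{x}\in\R^m}\|\mathcal{A}_k(A\mathbf{x})\|_*,\quad\textrm{s.t.}\quad\PO(\mathbf{x}-\mathbf{y})=0.
\end{align}
Here $\mathcal{A}_k(\cdot)$ is the $q\times k$ convolution matrix, and $\PO$ sets the entries outside $\Omega$ to zero. The case $A=\Id_m$ is the CNNM program of~\cite{cnnm}. Let $r$ be the rank of $\mathcal{A}_k(A\mathbf{y})$. The main theorem of~\cite{liu}, Theorem~3.1 there, states that $\mathbf{y}$ is the only minimizer of~\eqref{eq:exact} when
\begin{align}\label{eq:old}
\rho_0=\frac{\mathrm{card}(\Omega)}{m}>1-\frac{0.25k}{\mu mr},
\end{align}
where $\mu$ combines a coherence $\bar\mu(A)$ of the transform with two coherences of the target (see Section~\ref{sec:coh}).

The proof in~\cite{liu} follows the dual certificate method of matrix completion~\cite{cr}. It lifts $\PO$ to a projection on matrices, derives dual conditions, and builds a certificate by inverting an operator on a tangent space, using two lemmas from earlier work. It then estimates the norms of two $qk\times qk$ block matrices. Recent analyses of variants of CNNM also rely on certificates~\cite{icnnm,rcnnm}, and we know of no other proof of the theorem.

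We shall instead examine the error $\mathbf{x}-\mathbf{y}$ directly. This strategy is due to Donoho and Stark~\cite{ds}, who trace it to Logan. When $A=\Id_m$ and $k=m$, the objective in~\eqref{eq:exact} is the $\ell_1$ norm of the Fourier transform, and their uncertainty principle gives recovery for $2rh<m$. The matrix form of their concentration condition is the null space property~\cite{rxh,oh}, which Oymak et al.~\cite{omfh} derived from a singular value inequality of Mirsky~\cite{mirsky}. Its robust versions are studied in~\cite{omfh,kkrt}. We also draw on the observation of Gross~\cite{gross} that basis matrices of small operator norm are incoherent with every low-rank matrix. What we add is that these ideas settle the case of LbCNNM at once, because $\bar\mu(A)$ bounds the relevant operator norms. The contributions are as follows:
\begin{itemize}
\item[$\bullet$] We prove the main theorem of~\cite{liu} by two short lemmas and one chain of inequalities. Both lemmas are proved here from basic linear algebra.
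\item[$\bullet$] The same proof replaces $\mu$ by $\bar\mu(A)\le\mu$ and $0.25$ by $0.5$ in~\eqref{eq:old}. An example shows that $0.5$ is the best possible constant.
\item[$\bullet$] A few more lines give the noisy theorem of~\cite{liu} without the factor $\sqrt{k}$ in its error bound, a factor that~\cite{liu} suspected to be suboptimal.
\end{itemize}

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:res} states and discusses the theorems, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:con} concludes.

\section{Notations and Preliminaries}\label{sec:pre}
\subsection{Summary of Main Notations}
We write $[d]=\{1,\cdots,d\}$, and $\mathbf{e}_i$ for a standard basis vector. The operator, Frobenius and nuclear norms of a matrix are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. They are the $\ell_\infty$, $\ell_2$ and $\ell_1$ norms of its singular values. With $\langle M,N\rangle=\mathrm{tr}(M^TN)$, expanding $N$ in its Singular Value Decomposition (SVD) gives
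\begin{align}\label{eq:holder}
\langle M,N\rangle\le\|M\|\,\|N\|_*.
\end{align}

\subsection{Convolution Matrix}
Let $T\in\R^{q\times q}$ be the cyclic shift by one position, so that $T$ is orthogonal and $T^q=\Id_q$. The convolution matrix of $\mathbf{a}\in\R^q$ is
\begin{align*}
\mathcal{A}_k(\mathbf{a})=[\mathbf{a},T\mathbf{a},\cdots,T^{k-1}\mathbf{a}]\in\R^{q\times k}.
\end{align*}
We abbreviate $\Lc(\mathbf{z})=\mathcal{A}_k(A\mathbf{z})$. Each of the $k$ maps $T^{j-1}A$ preserves inner products, so
\begin{align}\label{eq:iso}
\langle\Lc(\mathbf{z}),\Lc(\mathbf{z}')\rangle=k\,\mathbf{z}^T\mathbf{z}',\quad\forall\mathbf{z},\mathbf{z}'\in\R^m.
\end{align}

\subsection{Coherence}\label{sec:coh}
Our proofs need only one of the coherences in~\cite{liu}.
\begin{defn}[Convolutional Transformation Coherence~\cite{liu}]
For $A=[\mathbf{a}_1,\cdots,\mathbf{a}_m]$, put
\begin{align*}
\bar\mu(A)=\max_{i\in[m]}\sum_{j=0}^{q-1}|\mathbf{a}_i^TT^{j}\mathbf{a}_i|.
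\end{align*}
\end{defn}

We recall the others only for comparison. Let $\mathbf{y}\ne0$, and let $\Lc(\mathbf{y})=U\Sigma V^T$ be an SVD with $\Sigma\in\R^{r\times r}$. The parameter in~\eqref{eq:old} is $\mu=\max(\hat\mu_2(A\mathbf{y})\bar\mu(A),\mu_A(\mathbf{y}))$, where
\begin{align*}
\hat\mu_2(A\mathbf{y})&=\frac{k}{r}\max_{j\in[k]}\|V^T\mathbf{e}_j\|_2^2,\\
\mu_A(\mathbf{y})&=\frac{q}{r}\max_{i\in[m],j\in[k]}\|U^TT^{j-1}\mathbf{a}_i\|_2^2.
\end{align*}
The $k$ numbers $\|V^T\mathbf{e}_j\|_2^2$ sum to $r$. Hence $\hat\mu_2(A\mathbf{y})\ge1$, and
\begin{align}\label{eq:mu}
\mu\ge\bar\mu(A).
\end{align}

\section{Analyses}\label{sec:res}
\subsection{Recovery Conditions of LbCNNM}
\begin{theo}[Noiseless]\label{thm:exact}
Let $A\in\R^{q\times m}$ satisfy $A^TA=\Id_m$, and let $k\in[q]$, $\mathbf{y}\in\R^m$ and $\Omega\subseteq[m]$. Put $r=\mathrm{rank}(\mathcal{A}_k(A\mathbf{y}))$, $h=m-\mathrm{card}(\Omega)$ and
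\begin{align*}
\theta=\frac{2rh\bar\mu(A)}{k}.
\end{align*}
If $\theta<1$, then $\mathbf{y}$ is the only minimizer of~\eqref{eq:exact}.
\end{theo}

Since $h=(1-\rho_0)m$, for $r\ge1$ the hypothesis reads
\begin{align*}
\rho_0>1-\frac{0.5k}{\bar\mu(A)mr}.
\end{align*}
By~\eqref{eq:mu}, this follows from~\eqref{eq:old}. Thus Theorem~\ref{thm:exact} contains Theorem~3.1 of~\cite{liu}.

To see that $0.5$ cannot be increased, we adapt the Dirac comb example of~\cite{ds}. Given any positive integers $r$, $h$ and $d$, take $m=2rh$ and $k=q=dm$. Let $A$ consist of $d$ copies of $\Id_m/\sqrt{d}$ stacked vertically. Then $\bar\mu(A)=d$ and $\theta=1$. Define
\begin{align*}
\mathbf{y}=\sum_{j=1}^{2h}\mathbf{e}_{jr},\qquad\mathbf{y}'=\sum_{j=1}^{2h}(-1)^j\mathbf{e}_{jr},
\end{align*}
and let $\Omega$ omit the $h$ positions where these vectors differ. We have $T^rA\mathbf{y}=A\mathbf{y}$ and $T^rA\mathbf{y}'=-A\mathbf{y}'$. So each of $\Lc(\mathbf{y})$ and $\Lc(\mathbf{y}')$ consists of $r$ disjointly supported columns of norm $\sqrt{2h}$, repeated $k/r$ times up to sign. Both matrices have rank $r$, with all nonzero singular values equal to $\sqrt{2hk/r}$. Therefore $\mathbf{y}'$ is feasible and has the same objective value as $\mathbf{y}$, and the conclusion of the theorem fails.

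In this example the columns of $U$ and $V$ can be taken to be the normalized indicators of the residue classes modulo $r$. This gives $\hat\mu_2(A\mathbf{y})=1$ and $\mu_A(\mathbf{y})=\mu=d$. So $0.5$ is also the best constant in~\eqref{eq:old} itself.

When only a noisy observation $\PO(\hat{\mathbf{y}})$ is available, the program used in~\cite{liu} is
\begin{align}\label{eq:noisy}
\min_{\mathbf{x}\in\R^m}\|\mathcal{A}_k(A\mathbf{x})\|_*,\quad\textrm{s.t.}\quad\|\PO(\mathbf{x}-\hat{\mathbf{y}})\|_2\le\epsilon.
\end{align}

\begin{theo}[Noisy]\label{thm:noisy}
In the setting of Theorem~\ref{thm:exact}, suppose that $\theta<1$ and $\|\PO(\hat{\mathbf{y}}-\mathbf{y})\|_2\le\epsilon$. Then every minimizer $\mathbf{x}$ of~\eqref{eq:noisy} obeys
\begin{align*}
\|\mathbf{x}-\mathbf{y}\|_2\le\frac{2\sqrt{1+\theta^2}}{1-\theta}\,\epsilon.
\end{align*}
\end{theo}

Theorem~3.2 of~\cite{liu} assumes~\eqref{eq:old} with $0.22$ in place of $0.25$, and bounds the error by $(1+\sqrt2)(38\sqrt{k}+2)\epsilon$. By~\eqref{eq:mu}, that assumption gives $\theta<0.44$. As $\sqrt{1+0.44^2}<1.12=2(1-0.44)$, Theorem~\ref{thm:noisy} then bounds the error by $4\epsilon$.

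\subsection{Discussions}
\noindent\textbf{On the Dual Certificate.} Section~4.1.2 of~\cite{liu} bounds the operator norm of the image of $UV^T$ under a linear map by the norm of that map times $\|UV^T\|=1$. However, the norm of the map computed there is the one induced by the Frobenius norm, and it pairs with $\|UV^T\|_F=\sqrt{r}$. As we read it, this step needs a further argument when $r>1$. Our proofs do not pass through it, and they confirm that both theorems of~\cite{liu} hold as stated.\\

\noindent\textbf{On Forecasting and Tensors.} Our proofs use only two properties of the linear map $\Lc$: the identity~\eqref{eq:iso}, and the bound $\|\Lc(\mathbf{e}_i)\|^2\le\bar\mu(A)$ for $i\notin\Omega$. In forecasting, the maximum defining $\bar\mu(A)$ may thus be restricted to the last $h$ columns, as is also remarked in~\cite{liu}. For the tensor convolution matrices of~\cite{cnnm}, both properties hold with $1$ in place of $\bar\mu(A)$, because distinct shifts of a standard basis tensor are orthonormal. So both theorems hold for tensor CNNM with $\theta=2rh/k$, where $h$ counts the missing entries and $k$ the entries of the kernel.

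\section{Mathematical Proofs}\label{sec:proofs}
We need two lemmas. The first says that the convolution matrix of a sparse error has no large singular value. Its row-sum estimate is also how $\bar\mu(A)$ enters in~\cite{liu}, where it is applied to a different matrix.

\begin{lemm}\label{lem:spread}
If $\mathbf{z}\in\R^m$ has at most $h$ nonzero entries, then $\|\Lc(\mathbf{z})\|\le\sqrt{h\bar\mu(A)}\,\|\mathbf{z}\|_2$.
\end{lemm}
\begin{proof}
The $(s,t)$th entry of $\Lc(\mathbf{e}_i)^T\Lc(\mathbf{e}_i)$ is $\mathbf{a}_i^TT^{t-s}\mathbf{a}_i$. Since $k\le q$, the exponents in any one row are distinct modulo $q$. So every absolute row sum, and hence every eigenvalue, is at most $\bar\mu(A)$. Thus $\|\Lc(\mathbf{e}_i)\|\le\sqrt{\bar\mu(A)}$, and the triangle and Cauchy--Schwarz inequalities give
\[
\|\Lc(\mathbf{z})\|\le\sqrt{\bar\mu(A)}\,\|\mathbf{z}\|_1\le\sqrt{h\bar\mu(A)}\,\|\mathbf{z}\|_2.\qedhere
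\]
\end{proof}

The second lemma says that a perturbation that does not raise the nuclear norm of a rank-$r$ matrix is concentrated in $r$ directions. This is a known fact, a form of the null space condition of~\cite{oh,omfh}. We prove it directly, using the reflections of Householder~\cite{house} in place of singular value inequalities.

\begin{lemm}\label{lem:conc}
Let $X,C\in\R^{q\times k}$ with $k\le q$ and $\mathrm{rank}(X)=r$. If $\|X+C\|_*\le\|X\|_*$, then
\begin{align*}
\|C\|_*\le\langle D,C\rangle
\end{align*}
for some $D$ with $\mathrm{rank}(D)\le r$ and $\|D\|\le2$. In particular, $\|D\|_*\le2r$ and $\|D\|_F\le2\sqrt{r}$.
\end{lemm}
\begin{proof}
Take SVDs $X=\sum_{i=1}^r\sigma_i\mathbf{u}_i\mathbf{v}_i^T$ and $C=P\Lambda Q^T$, the latter with $\Lambda$ of size $k\times k$. Then $W_0=PQ^T$ has orthonormal columns, and $\langle W_0,C\rangle=\|C\|_*$.

For $i=1,\cdots,r$, put $W_i=H_iW_{i-1}$, where $H_i$ is the reflection that sends the unit vector $W_{i-1}\mathbf{v}_i$ to $\mathbf{u}_i$:
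\begin{align*}
H_i=\Id_q-\frac{2\mathbf{d}_i\mathbf{d}_i^T}{\|\mathbf{d}_i\|_2^2},\qquad\mathbf{d}_i=W_{i-1}\mathbf{v}_i-\mathbf{u}_i,
\end{align*}
with $H_i=\Id_q$ if $\mathbf{d}_i=0$. Every $W_i$ has orthonormal columns. By induction, $W_i\mathbf{v}_j=\mathbf{u}_j$ for all $j\le i$: for $j<i$, the vector $\mathbf{u}_j=W_{i-1}\mathbf{v}_j$ is orthogonal to both $W_{i-1}\mathbf{v}_i$ and $\mathbf{u}_i$, so $H_i$ fixes it. Hence $\langle W_r,X\rangle=\sum_i\sigma_i=\|X\|_*$.

Let $D=W_0-W_r$. Then $\|D\|\le2$, and $\mathrm{rank}(D)\le r$ because each $W_{i-1}-W_i$ has rank at most one. Finally, by~\eqref{eq:holder},
\begin{align*}
\|X\|_*\ge\|X+C\|_*&\ge\langle W_r,X+C\rangle\\
&=\|X\|_*+\|C\|_*-\langle D,C\rangle.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
Let $\mathbf{x}$ be feasible with $\|\Lc(\mathbf{x})\|_*\le\|\Lc(\mathbf{y})\|_*$, and put $\mathbf{c}=\mathbf{x}-\mathbf{y}$ and $C=\Lc(\mathbf{c})$. Lemma~\ref{lem:conc} with $X=\Lc(\mathbf{y})$, together with~\eqref{eq:holder}, gives $\|C\|_*\le2r\|C\|$. Since $\mathbf{c}$ vanishes on $\Omega$, Lemma~\ref{lem:spread} applies to it. So, by~\eqref{eq:iso} and~\eqref{eq:holder},
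\begin{align*}
k\|\mathbf{c}\|_2^2=\langle C,C\rangle\le\|C\|\,\|C\|_*\le2r\|C\|^2\le\theta k\|\mathbf{c}\|_2^2.
\end{align*}
As $\theta<1$, we get $\mathbf{c}=0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:noisy}}
Split $\mathbf{c}=\mathbf{x}-\mathbf{y}$ as $\mathbf{c}_1+\mathbf{c}_2$, where $\mathbf{c}_2=\PO(\mathbf{c})$. Put $C=\Lc(\mathbf{c})$ and $b=\sqrt{h\bar\mu(A)}$. Lemma~\ref{lem:spread} gives $\|\Lc(\mathbf{c}_1)\|\le b\|\mathbf{c}_1\|_2$, and~\eqref{eq:iso} gives $\|\Lc(\mathbf{c}_2)\|_F=\sqrt{k}\|\mathbf{c}_2\|_2$.

Since $\mathbf{y}$ is feasible and $\mathbf{x}$ is optimal, we have $\|\mathbf{c}_2\|_2\le2\epsilon$, and Lemma~\ref{lem:conc} applies with $X=\Lc(\mathbf{y})$. It yields
\begin{align*}
\|C\|_*&\le\|D\|_*\|\Lc(\mathbf{c}_1)\|+\|D\|_F\|\Lc(\mathbf{c}_2)\|_F\\
&\le2rb\|\mathbf{c}_1\|_2+2\sqrt{rk}\,\|\mathbf{c}_2\|_2.
\end{align*}
Using $\mathbf{c}_1\perp\mathbf{c}_2$ and $2rb^2=\theta k$, we obtain
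\begin{align*}
k\|\mathbf{c}_1\|_2^2&=\langle\Lc(\mathbf{c}_1),C\rangle\le b\|\mathbf{c}_1\|_2\|C\|_*\\
&\le k\|\mathbf{c}_1\|_2\big(\theta\|\mathbf{c}_1\|_2+\sqrt{2\theta}\,\|\mathbf{c}_2\|_2\big).
\end{align*}
Thus $(1-\theta)\|\mathbf{c}_1\|_2\le\sqrt{2\theta}\,\|\mathbf{c}_2\|_2$, and
\begin{align*}
\|\mathbf{c}\|_2^2\le\Big(\frac{2\theta}{(1-\theta)^2}+1\Big)\|\mathbf{c}_2\|_2^2\le\frac{1+\theta^2}{(1-\theta)^2}\,4\epsilon^2,
\end{align*}
which is the claimed bound. \hfill$\square$

\section{Conclusion}\label{sec:con}
The recovery guarantees of LbCNNM follow from an uncertainty principle of Donoho--Stark type. When $2rh\bar\mu(A)<k$, no nonzero error can be supported on $h$ entries and also have a convolution matrix concentrated in $r$ directions. This gives both theorems of~\cite{liu} without a dual certificate, under a condition whose constant is optimal and which involves the target only through its convolution rank.

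\end{document}
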